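\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\ii}{\mathrm i}
\newcommand{\sign}{\operatorname{sgn}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\imag}{\operatorname{Im}}

\begin{document}

\title{On the Rigidity of Switching Times in Time-Optimal Control of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a controllable single-input linear system is encoded in the exact switching times of one time-optimal control. Suppose that the system has order $n$, that its matrix $A$ has a non-real eigenvalue, and that $e^{\tau A}$ is not scalar for any $\tau>0$. We prove that, for almost every initial state, any $2n-1$ switching times determine the system among all systems of order at most $n$, up to a change of coordinates and a common real shift of the eigenvalues. The times need not be consecutive, and no bound on the frequencies is assumed. In the same setting, $2n-2$ times never suffice. Two further results need no genericity of the state. The switching functions of any two systems of order at most $n$, with frequencies at most $\omega$, either have a common factor or share at most $C(n,\varepsilon)(2+\omega T)^{\varepsilon}$ zeros in $[0,T]$. For almost every spectrum, a number of switching times that depends only on $n$ determines each switching function with at least three exponents, up to an exponential factor, among those of no larger order. The proofs use functional transcendence and o-minimal point counting. We apply the results to a linearized aircraft model.
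\end{abstract}

\section{Introduction}

A bang-bang control is essentially a list of switching times, and there are several reasons to ask how much freedom this list has. First, if a few of the times determine the others, then the control has a description whose length does not grow with the horizon. Second, if they determine the system as well, then the log of a relay identifies the dynamics with no measurement of the state. Third, the answer tells us whether a model of lower order can reproduce the optimal commands.

By a \emph{system of order $n$} we mean
\begin{equation}\label{eq:sys}
\dot x=Ax+bu,\qquad |u|\le 1,
\end{equation}
where $A\in\R^{n\times n}$, $b\in\R^n$, and $(A,b)$ is controllable. By the maximum principle, a control that transfers $x^1$ to $x^2$ in the least time $T$ has the form $u=\sign m$, with a \emph{switching function}
\begin{equation}\label{eq:m}
m(t)=p^\top e^{-At}b,\qquad p\in\R^n\setminus\{0\}.
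\end{equation}
Conversely, every such $u$ is time-optimal for the transfer from $x^1=-\int_0^Te^{-At}bu\,dt$ to the origin. Indeed, a control $v$ doing this in time $S<T$ would satisfy $\int_0^Smv\,dt=\int_0^T|m|\,dt$, which is impossible.

If the spectrum of $A$ is real, Feldbaum's theorem allows at most $n-1$ switches \cite[Thm.~6-8]{AF}. Any $n-1$ times then occur as switching times, whatever the real spectrum is, so they say nothing about it. With complex eigenvalues the number of switches can grow linearly in $T$, but no faster \cite{Hajek}. Dalin, Ovseevich, and Margaliot obtained linear lower bounds from the mean motion problem, first for imaginary spectra \cite{DOM1} and then for arbitrary ones \cite{DOM2}. Ref.~\cite{DOM2} shows, under a transversality condition, that up to a bounded error the \emph{number} of switches depends only on the dominant modes of $m$. It is the starting point of this paper. We ask whether the other modes can be recovered from the switching \emph{times}, and how many times are needed.

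A second-order example shows two obstructions. If the eigenvalues are $-\sigma\pm\ii\omega$, the switching times form a progression with step $\pi/\omega$. They do not reveal $\sigma$. In general, replacing $A$ by $A+sI$ with $s\in\R$ multiplies $m$ by $e^{-st}$ and preserves its sign. We therefore call $(A,b)$ and $(S(A+sI)S^{-1},Sb)$ \emph{equivalent}. Moreover, an oscillator of frequency $2\omega,3\omega,\dots$ can switch at all the times of the progression. The same happens whenever $e^{\tau A}$ is scalar for some $\tau>0$, since the switching times then repeat with period $\tau$. We show that for almost every transfer there is no other obstruction.

Our contributions are the following.
\begin{enumerate}
\item Suppose that $A$ has a complex eigenvalue and that no $e^{\tau A}$, $\tau>0$, is scalar. Resonances and Jordan blocks are allowed. For almost every transfer, any $2n-1$ switching times determine the system up to equivalence among systems of order at most $n$, while $2n-2$ do not. If the system is known, any $n-1$ switching times determine the others (Theorem~\ref{thm:sharp}).
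\item For all systems and all transfers, two switching functions without a common factor share $O((2+\omega T)^\varepsilon)$ zeros in $[0,T]$, where $\omega$ bounds the frequencies. The constant depends only on the orders and on $\varepsilon>0$ (Theorem~\ref{thm:all}).
\item For almost every spectrum, and every switching function with at least three exponents, this bound can be replaced by one that depends on the orders alone (Theorem~\ref{thm:spectrum}).
\end{enumerate}

The closest results that we know in systems theory use other data. Prony's method takes $2n$ equally spaced values of a signal. Logan's theorem \cite{Logan} takes all the zero crossings of a signal whose band is narrower than an octave. Sontag's theorem \cite{Sontag} identifies $r$ parameters from $2r+1$ generically chosen experiments. Here the observation times cannot be chosen, because they are produced by the unknown system.

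The underlying mathematical question concerns common zeros of exponential polynomials. Shapiro \cite{Shapiro} conjectured that two exponential sums with infinitely many common zeros have a common factor. D'Aquino, Macintyre, and Terzo \cite{DMT} deduced this from Schanuel's conjecture. For a fixed coprime pair of exponential sums, Nevanlinna theory gives $o(T)$ common zeros \cite{NWY}. See \cite{Structure,WY} for recent work on common zeros. The point of Theorem~\ref{thm:all} is its uniformity, and we claim no priority for the case of a fixed pair. Theorems~\ref{thm:sharp} and~\ref{thm:spectrum} give unconditional finite bounds when one function is generic and the other is arbitrary, and the first of these bounds is sharp. The idea of replacing Schanuel's conjecture by Ax's theorem at generic parameters appears in \cite{BKW}. The proof of Theorem~\ref{thm:spectrum} adapts the approach of \cite{DMT}, and that of Theorem~\ref{thm:all} follows the strategy of Pila and Zannier \cite{PZ}.

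Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} states and proves the results, Section~\ref{sec:app} treats the aircraft model, and Section~\ref{sec:disc} lists open questions. One lemma of a classical kind is proved in the Appendix.

We write $\td_E$ for transcendence degree over a field $E$, and $|J|$ for the size of a set $J$. An eigenvalue is called complex if it is not real, and its frequency is the absolute value of its imaginary part. \emph{Almost every transfer} means that one of $x^1,x^2$ is fixed and the other lies outside a Lebesgue null set. Only feasible transfers are considered.

\section{Preliminaries}\label{sec:pre}

\subsection{Exponential polynomials}

An \emph{exponential polynomial} is a finite sum $f(t)=\sum_\lambda P_\lambda(t)e^{\lambda t}$, with distinct exponents $\lambda\in\C$ and nonzero polynomials $P_\lambda$. Its \emph{order} is $\sum_\lambda(\deg P_\lambda+1)$. Its \emph{support} is the set of pairs $(\ell,\lambda)$ such that the term $t^\ell e^{\lambda t}$ has a nonzero coefficient. The support is \emph{collinear} if its differences span a $\Q$-vector space of dimension at most one.

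By controllability, \eqref{eq:m} defines an isomorphism from $\C^n$ onto the span of the $n$ terms $t^\ell e^{\lambda t}$, where $\lambda$ is an eigenvalue of $-A$ and $\ell$ is less than its multiplicity. The characteristic polynomial determines $(A,b)$ up to a change of coordinates. Every real exponential polynomial of order $k$ is a switching function of a system of order $k$.

\begin{assumption}\label{as:aper}
The matrix $A$ has a complex eigenvalue, and $e^{\tau A}$ is not a scalar matrix for any $\tau>0$.
\end{assumption}

Under this assumption the $n$ terms above are not collinear. If some eigenvalue is multiple, this holds because there are at least two distinct eigenvalues. If the eigenvalues are simple and collinear, their differences are rational multiples of an imaginary number $\lambda-\bar\lambda$, so some $e^{\tau A}$ is scalar.

We also use formal exponential polynomials, with coefficients in an algebraically closed field $\F\supseteq\C$ and exponents in a $\Q$-vector space. Choose a finitely generated group containing the exponents, and a basis $\gamma_1,\dots,\gamma_r$ of it. Then $f$ becomes an element of the unique factorization domain $\F[t,y_1^{\pm1},\dots,y_r^{\pm1}]$, where $y_j=e^{\gamma_jt}$. Divisibility does not depend on the group. We call $f$ \emph{irreducible} if it is irreducible for every choice of the group. The units are the elements $\rho e^{st}$ with $\rho\ne0$.

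\begin{lemma}\label{lem:irr}
Let $f$ have order $n$, and suppose that one of the following holds:
\begin{enumerate}[(i)]
\item $f$ has $n$ terms, its support is not collinear, and the $n-1$ ratios of the other coefficients to a fixed one are algebraically independent over $\C$;
\item $f=\sum_{j=1}^nc_je^{\lambda_jt}$, $n\ge3$, and $\lambda_2-\lambda_1,\dots,\lambda_n-\lambda_1$ are linearly independent over $\Q$.
\end{enumerate}
Then $f$ is irreducible, and every nonzero multiple of $f$ of order at most $n$ is $f$ times a unit.
\end{lemma}

\begin{IEEEproof}
Assume (i). The terms of $f$ map the torus with coordinates $(t,y)$ to projective space, with an image of dimension at least two. By Bertini's theorem \cite[Thm.~6.3]{Jou}, the preimage of the generic hyperplane under such a map is geometrically irreducible and reduced. Since $t$ does not divide $f$, it follows that $f$ is irreducible.

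Let $g$ be a multiple of order at most $n$, scaled to have a coefficient equal to $1$. The coefficient ratios of a factor of $g$ are algebraic over the field generated by the coefficients of $g$. Hence $g$ has $n$ terms, with algebraically independent ratios. Its Newton polytope contains a translate of that of $f$, so its support is not collinear. Thus $g$ satisfies (i) and is irreducible, which proves the claim.

Assume (ii), and enlarge $\F$ if necessary. There is a homomorphism $\chi$ from the group of exponents to $\F^*$ with arbitrarily prescribed values at the $\lambda_j-\lambda_1$. The automorphism $e^{\gamma t}\mapsto\chi(\gamma)e^{\gamma t}$ preserves supports, and reduces (ii) to (i).
\end{IEEEproof}

\subsection{Analytic families and Ax's theorem}

By a \emph{germ} we mean a germ of a holomorphic function of $w\in\C^d$ at a fixed base point. When the coefficients are germs, $\F$ is the algebraic closure of the field of meromorphic germs.

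Let $\xi_1,\dots,\xi_r$ be germs that are $\Q$-linearly independent modulo constants. Ax's theorem \cite[Thm.~3]{Ax} states that
\begin{equation}\label{eq:ax0}
\td_\C\C(\xi,e^\xi)\ge r+\operatorname{rank}(\partial\xi/\partial w).
\end{equation}
Adjoining a coordinate $w_j$ that raises the Jacobian rank also raises the transcendence degree. Therefore
\begin{equation}\label{eq:ax}
\td_{\C(w)}\C(w,\xi,e^\xi)\ge r.
\end{equation}

We pass from germs to almost all parameters as follows.

\begin{lemma}\label{lem:section}
Let $Z\subseteq\R^d\times\R^{d'}$ be defined by finitely many real-analytic equations and inequations. If the projection of $Z$ to $\R^d$ is not a null set, then it has a real-analytic section over some nonempty open set.
\end{lemma}

\begin{IEEEproof}
The set $Z$ is a countable union of connected analytic manifolds \cite{BM}. By Sard's theorem, the projection is a submersion at some point of one of them.
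\end{IEEEproof}

We apply this with complex unknowns and holomorphic equations. The section then extends to complex $w$, and gives germs that satisfy the same equations.

\subsection{Two counting theorems}

The first is a form of the Pila--Wilkie theorem \cite{PW} due to Habegger and Pila \cite[Cor.~7.2]{HP}. We use it in the o-minimal structure $\R_{\rm an,exp}$, which has analytic cell decomposition \cite{DM} and defines $e^z$ on the strip $0\le\imag z\le2\pi$.

\begin{quote}
(HP) Fix $\varepsilon>0$ and a definable family of sets of pairs of real vectors $(\nu,z)$. There is a constant $c$ with the following property. Let $Z$ be a member of the family, let $Y\ge1$, and let $\Sigma\subseteq Z$ consist of points for which $\nu$ has integer entries in $[-Y,Y]$. If $z$ takes more than $cY^\varepsilon$ values on $\Sigma$, then $Z$ contains a continuous path $(\nu(\sigma),z(\sigma))$, $0\le\sigma\le1$, analytic on $(0,1)$, such that $\nu$ is semialgebraic, $z$ is not constant, and $z(0)$ is one of those values.
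\end{quote}

The second is due to Evertse, Schlickewei, and Schmidt \cite{ESS}.

\begin{quote}
(ESS) Let $a_1,\dots,a_q\in\F^*$. In a subgroup of $(\F^*)^q$ of rank $r$, the equation $\sum_ja_jy_j=1$ has at most $\exp((6q)^{3q}(r+1))$ solutions for which no nonempty subsum on the left vanishes.
\end{quote}

\section{Main Results}\label{sec:main}

The sharp count rests on a statement about germs, which we prove first.

\subsection{Common zeros in an analytic family}

In this subsection $A$ satisfies Assumption~\ref{as:aper}, the variable $w$ is $p\in\C^n$, and $f(t):=p^\top e^{-At}b$. Thus $f$ satisfies Lemma~\ref{lem:irr}(i). Let $t_1,\dots,t_N$ be germs with distinct values at the base point, such that $f(t_i)\equiv0$.

\begin{proposition}\label{prop:key}
Let $g$ be an exponential polynomial whose coefficients and exponents are germs, with $g(t_i)\equiv0$ for all $i$. Let $\alpha$ be the transcendence degree of its coefficients over $\C(p)$. Let $\beta$ be the dimension of the $\Q$-span of its exponents modulo constants. If $f$ does not divide $g$, then
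\[
N\le\alpha+\beta.
\]
\end{proposition}

The proposition says that each common zero uses up one parameter of $g$. We will apply \eqref{eq:ax} to products of exponents and zeros. The difficulty is that these products can be linearly dependent. For example, $g$ may have the exponent $2\pi\ii/(t_1-t_2)$, or the exponent $t_2/t_1$. Two lemmas control such relations. The first is proved in the Appendix.

\begin{lemma}\label{lem:abel}
The germs $1,t_1,\dots,t_N$ are linearly independent over $\C$.
\end{lemma}

The second shows that all relations can be removed by setting aside one zero for each parameter that they consume.

\begin{lemma}\label{lem:val}
Let $t_1,\dots,t_N$ be elements of an extension field of $\C$ that are algebraically independent over $\C$. Let $\Gamma$ be a finite-dimensional $\Q$-subspace of that field, of dimension $\beta$ modulo $\C$ and of transcendence degree $h$ over $\C(t_1,\dots,t_N)$. There is $J\subseteq\{1,\dots,N\}$, with $|J|\le\beta-h$, such that
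\begin{equation}\label{eq:rel}
\sum_{i=1}^N\gamma_it_i\in\C,\qquad \gamma_i\in\Gamma\text{ for all }i,\qquad \gamma_i\in\C\text{ for }i\in J,
\end{equation}
holds only if every $\gamma_i$ is zero.
\end{lemma}

\begin{IEEEproof}
Choose $\mu_1,\dots,\mu_h\in\Gamma$ algebraically independent over $\C(t_1,\dots,t_N)$. Take the lexicographic monomial valuation $v$ on $\C(t_1,\dots,t_N,\mu_1,\dots,\mu_h)$. Extend it to the algebraic extension generated by $\Gamma$, with values in $\Q^{N+h}$. Put $t_0:=1$ and $e_i:=v(t_i)$, so that $e_0,\dots,e_N$ are affinely independent. Let
\[
M:=v(\Gamma\setminus\{0\})\cup\{0\}.
\]
Elements with distinct nonzero values are linearly independent modulo $\C$, so $|M|\le\beta+1$.

Define a graph $\mathcal G$ on $\{0,\dots,N\}$ by joining $i\ne j$ when $e_i-e_j\in M-M$. Call $i$ \emph{forced} if $e_j-e_i\in M$ for some $j\ne i$. Select one unforced vertex in each component of $\mathcal G$ that has one. Let $J'$ be the set of vertices that were not selected, and let $J:=J'\setminus\{0\}$.

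Suppose that \eqref{eq:rel} has a nonzero solution, and write it as $\sum_{i=0}^N\gamma_it_i=0$ with $\gamma_0\in\C$. Two nonzero summands must have the same value, say
\[
v(\gamma_i)+e_i=v(\gamma_j)+e_j,\qquad i\ne j.
\]
Then $i$ and $j$ are adjacent, so one of them, say $j$, lies in $J'$. Hence $v(\gamma_j)=0$ and $v(\gamma_i)=e_j-e_i$. So $i$ is forced and lies in $J'$ too. This gives $v(\gamma_i)=0$, a contradiction.

To bound $|J'|$, define a second graph on $M$ by joining two points when their difference is $e_i-e_j$ for some $i\neq j$. Assign this edge to the component of $\mathcal G$ that contains $i$ and $j$. The points $0,v(\mu_1),\dots,v(\mu_h)$ lie in different components of the second graph. A spanning forest of it therefore has at most $|M|-h-1\le\beta-h$ edges. Choose such a forest containing all the edges at $0$.

The differences along the forest span all the vectors $e_i-e_j$ with $i,j$ adjacent in $\mathcal G$. The subspaces that come from different components of $\mathcal G$ are independent. So at least $|D|-1$ forest edges are assigned to each component $D$. If all the vertices of $D$ are forced, they supply $|D|$ distinct edges at $0$, so at least $|D|$ are assigned. In both cases $D$ receives at least $|D\cap J'|$ edges. Summing over $D$ gives $|J'|\le\beta-h$.
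\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prop:key}]
Multiply $f$ by an exponential so that $0$ is one of its exponents. Let $\Gamma_0\subset\C$ be the $\Q$-span of its exponents, of dimension $r\ge1$. Write the span of the exponents of $f$ and $g$ as $\Gamma=\Gamma_0\oplus\Gamma_1$, with $r_1:=\dim\Gamma_1$. Choose bases of $\Gamma_0$ and $\Gamma_1$ in which all these exponents have integer coordinates. Let $y_i$ and $y_i'$ be the tuples of germs $e^{\gamma t_i}$, where $\gamma$ runs through the first and the second basis, respectively.

\emph{Step 1.} By Lemma~\ref{lem:abel} and \eqref{eq:ax}, the germs $t_i,y_i$, $1\le i\le N$, have transcendence degree at least $Nr$ over $\C(p)$. The irreducible $f$ is not divisible by $t-t_i$. Hence $f(t_i)=0$ is a nontrivial equation for $y_i$ over $\C(p,t_i)$, and the $y_i$ contribute at most $N(r-1)$. So $t_1,\dots,t_N$ are algebraically independent. Let $h$ and $J$ be given by Lemma~\ref{lem:val}.

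\emph{Step 2.} Write $g=\sum_{\gamma\in\Gamma_1}e^{\gamma t}g_\gamma$, where each $g_\gamma$ has exponents in $\Gamma_0$. One of these parts, say $g_*$, is not divisible by $f$. Put
\[
B:=\{i:g_*(t_i)\equiv0\},\qquad I:=\{1,\dots,N\}\setminus(B\cup J).
\]
Build a field $E$ over $\C(p)$ in four stages, and count the transcendence degree added at each.
\begin{itemize}
\item The coefficients of $g$ add $\alpha$.
\item Each pair $(t_i,y_i)$ adds at most $r$. For $i\in B$ it adds at most $r-1$, since it solves the coprime equations $f=g_*=0$.
\item The elements of $\Gamma$ add at most $h$.
\item Each $y_i'$ with $i\in I$ adds at most $r_1-1$, since $g(t_i)=0$ is a nontrivial equation for it. (If $r_1=0$, then $I$ is empty.)
\end{itemize}
Thus
\begin{equation}\label{eq:upper}
\td_{\C(p)}E\le\alpha+Nr-|B|+h+|I|(r_1-1).
\end{equation}

\emph{Step 3.} Consider the products $\gamma t_i$, where either $\gamma$ is in the basis of $\Gamma_0$ and $i$ is arbitrary, or $\gamma$ is in the basis of $\Gamma_1$ and $i\in I$. They and their exponentials lie in $E$. Since $I\cap J=\emptyset$, Lemma~\ref{lem:val} shows that they are $\Q$-linearly independent modulo constants. By \eqref{eq:ax},
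\[
\td_{\C(p)}E\ge Nr+|I|r_1.
\]
Comparison with \eqref{eq:upper} gives $|I|+|B|\le\alpha+h$. Hence $N\le|I|+|B|+|J|\le\alpha+\beta$.
\end{IEEEproof}

\subsection{The exact number of switching times for almost every transfer}

\begin{definition}
An exponential polynomial $m\neq0$ is \emph{$(k,N)$-rigid} if every exponential polynomial $g\ne0$ of order at most $k$ that vanishes at $N$ distinct zeros of $m$ in $\C$ has the following properties:
\begin{enumerate}[(R1)]
\item $g$ vanishes at all the zeros of $m$ in $\C$;
\item if the order of $g$ is at most that of $m$, then $g=\rho e^{st}m$ for some constants $\rho,s$.
\end{enumerate}
\end{definition}

If $g$ and $m$ are real, then so are the constants in (R2).

\begin{theorem}\label{thm:sharp}
Suppose that Assumption~\ref{as:aper} holds. For almost every $p\in\R^n$, the function $m$ in \eqref{eq:m} has order $n$ and the following properties.
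\begin{enumerate}[(a)]
\item It is $(k,2k-1)$-rigid for every $k$. In particular, suppose that a time-optimal control of a system of order $k\le n$ switches at $2k-1$ zeros of $m$. Then $k=n$, that system is equivalent to $(A,b)$, and its switching function is $\rho e^{st}m$.
\item For every $k\ge2$, any $2k-2$ positive zeros of $m$ are among the switching times of time-optimal controls of infinitely many inequivalent systems of order $k$.
\item Given $(A,b)$, any $n-1$ zeros of $m$ determine $p$ up to a scalar factor.
\item If $A$ has simple eigenvalues, then any $2n-2$ real zeros of $m$ are local analytic coordinates on the real exponential polynomials of order $n$ near $m$, taken modulo factors $\rho e^{st}$.
\end{enumerate}
For almost every transfer, all the switching functions of its time-optimal controls have these properties.
\end{theorem}

Parts (a) and (b) with $k=n$ show that the threshold is exactly $2n-1$. Part (c) is what remains of Feldbaum's theorem: the number of switches is unbounded, but any $n-1$ of them determine the rest. Part (d) says that the differences of the eigenvalues are locally analytic functions of the switching times.

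\begin{IEEEproof}
For almost every $p$, all $n$ coefficients of $m$ are nonzero. If a germ $t_0$ satisfies $f(t_0)\equiv0$, differentiation with respect to the coefficient $c$ of a term $e^{\lambda t}$ gives
\begin{equation}\label{eq:simple}
e^{\lambda t_0}+\dot f(t_0)\,\partial t_0/\partial c=0.
\end{equation}
So $\dot f(t_0)\ne0$ at the base point. By Lemma~\ref{lem:section}, all the zeros of $m$ are simple for almost every $p$. By Lemmas~\ref{lem:section} and~\ref{lem:abel}, applied to each of the countably many possible relations, they are also linearly independent over $\Q$ for almost every $p$.

(a) Fix $k$, the number of exponents of $g$, and the degrees of its polynomial coefficients. There are countably many choices. After multiplication by a unit, $g$ has an exponent equal to $0$ and a coefficient equal to $1$. A failure of rigidity is witnessed by $g$, by distinct common zeros $t_1,\dots,t_{2k-1}$, and by one more point $t_0$. For (R1), this point satisfies $m(t_0)=0\ne g(t_0)$. For (R2), it is a point where $m$, $g$, and the second derivative of $\log(g/m)$ are all nonzero.

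If witnesses exist for a non-null set of $p$, Lemma~\ref{lem:section} provides a witness made of germs. For it, $\alpha\le k-1$ and $\beta\le k-1$, so $f$ divides $g$ by Prop.~\ref{prop:key}. This rules out a witness for (R1). By Lemma~\ref{lem:irr}, it also rules out a witness for (R2). Finally, if $\rho e^{st}m$ is a switching function of a system of order at most $n$, that system has the characteristic polynomial of $A-sI$.

(b) Let $t_1,\dots,t_{2k-2}$ be the given zeros, and put $d:=\lfloor k/2\rfloor$. We seek
\[
g(t)=a_0e^{\sigma_0t}+\sum_{j=1}^da_je^{\sigma_jt}\cos\bigl((\omega_j+\xi_j)t+\phi_j\bigr),
\]
where the first term is omitted for even $k$. The equations $g(t_i)=0$ involve $\omega_j$ only through the angles $\theta_{ij}=\omega_jt_i$. For the moment treat these angles as free parameters. The unknowns are $a,\phi,\sigma,\xi$, near the point where $a_0=1/2$, $a_j=1$ for $j\ge1$, and the rest vanish. At this point the $i$th equation is
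\begin{equation}\label{eq:angles}
a_0+\sum_{j=1}^d\cos\theta_{ij}=0.
\end{equation}
Up to a scaling of the unknowns, its gradient is $(v_i,t_iv_i)$, where
\[
v_i=(1,\cos\theta_{i1},\sin\theta_{i1},\dots,\cos\theta_{id},\sin\theta_{id})\in\R^k .
\]
For even $k$, omit $a_0$ and the entry $1$.

The vectors $v_i$ that come from solutions of \eqref{eq:angles} with nonzero sines span a space of dimension $k-1$. Indeed, the signs of the sines can be changed independently, and the cosines fill a nonempty open part of the hyperplane \eqref{eq:angles}. Choose $k-1$ independent such vectors, and use the $\ell$th for both $t_{2\ell-1}$ and $t_{2\ell}$. The $2k-2$ gradients are then independent. By the implicit function theorem, the equations have a nearby solution for all nearby angles.

The $t_i$ are linearly independent over $\Q$. By Kronecker's theorem, there are arbitrarily large $\omega_j$ such that $(\omega_jt_i)_i$ is as close as we wish to the chosen angles modulo $2\pi$. Fix $\omega_2,\dots,\omega_d$ large and far apart, and let $\omega_1\to\infty$ through such values. Then $g$ has order $k$ and vanishes at each $t_i$. Also $|\dot g(t_i)|\to\infty$, because $\sin\theta_{i1}\ne0$. So $\sign g$ switches at each $t_i$. The frequencies of these systems are unbounded, so infinitely many of them are inequivalent.

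(c) Suppose that a switching function of $(A,b)$, not proportional to $m$, vanishes at $n-1$ zeros of $m$. Subtracting a multiple of $m$ gives $g\ne0$, of order at most $n$, with at most $n-1$ terms and the same $n-1$ zeros. If this happens for a non-null set of $p$, we pass to germs and have $\alpha\le n-2$ and $\beta=0$. Then $f$ divides $g$, contrary to Lemma~\ref{lem:irr}.

(d) Write $m=\sum_jc_je^{\lambda_jt}$, where $\lambda_1$ is a vertex of the convex hull of the exponents. The quotient in (d) has dimension $2n-2$. A first-order variation of $m$ has the form $g=\sum_j(u_j+u_j't)e^{\lambda_jt}$. By the inverse function theorem, it suffices to show that if $g$ vanishes at the chosen zeros, then it is a combination of $m$ and $tm$. Subtract such a combination so that $u_1=u_1'=0$. If a nonzero $g$ remains for a non-null set of $p$, we pass to germs and have $\alpha\le2n-3$ and $\beta=0$. Then $f$ divides $g$, so the convex hull of the exponents of $g$ contains a translate of that of $f$. This is impossible, since the former is a proper subset of the latter.

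It remains to pass from $p$ to transfers. The exceptional $p$ form a null cone $\mathcal N$. Fix one endpoint, the number $N$ of switches, and the initial sign of the control. The other endpoint is then an analytic function of $T$ and of the switching times. Write
\[
\{(p,T,t_1,\dots,t_N):\|p\|=1,\ m(t_1)=\dots=m(t_N)=0\}
\]
as a countable union of connected analytic manifolds. The projection to $(p,T)$ has countable fibers, so each manifold has dimension at most $n$. Those of smaller dimension give a null set of endpoints. On a manifold of dimension $n$, the projection is a local diffeomorphism outside a null set. Its points with $p\in\mathcal N$ therefore form a null set, and so do the corresponding endpoints.
\end{IEEEproof}

\begin{remark}\label{rem:gap}
Controls with $2n-1$ switches do occur. Suppose first that $A$ has no real eigenvalue. List the eigenvalues of $-A$, with multiplicity, as $\sigma_j\pm\ii\omega_j$ with $\omega_j>0$, and put $L:=\sum_j\pi/\omega_j$. The product of the operators
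\[
m(t)\mapsto m(t+\pi/\omega_j)+e^{\sigma_j\pi/\omega_j}m(t)
\]
annihilates $m$ and has positive coefficients. Hence $m$ changes sign in every interval longer than $L$. Every time-optimal control with $T>(2n-1)L$ thus has at least $2n-1$ switches.

Under Assumption~\ref{as:aper} alone, take $x^2=0$ and a large $T$. Choose $p\notin\mathcal N$ such that $m$ is close to a single oscillatory mode and $m(0)m(T)\neq0$. With $\eta(t):=e^{-At}b$, we have $\partial x^1/\partial p=-2\sum_i\eta(t_i)\eta(t_i)^\top/|\dot m(t_i)|$. By (c) its image is $p^\perp$, whereas $\partial x^1/\partial T=\pm\eta(T)\notin p^\perp$. So the states with at least $2n-1$ switches contain a nonempty open set.
\end{remark}

\subsection{A bound for all systems and all transfers}

The next result has no genericity assumption.

\begin{theorem}\label{thm:all}
For every $n$ and $\varepsilon>0$ there is $C=C(n,\varepsilon)$ with the following property. Let $m$ and $g$ be nonzero exponential polynomials of order at most $n$, whose exponents have imaginary parts in $[-\omega,\omega]$. If they have more than
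\[
C(2+\omega T)^\varepsilon
\]
distinct common zeros in a real interval of length $T$, then they have a common factor with at least two exponents.
\end{theorem}

Note that $C$ does not depend on the coefficients or on the real parts of the exponents.

\begin{IEEEproof}
We may take the interval to be $[0,T]$. List the summands of $m$ and $g$ as $P_j(t)e^{\lambda_jt}$, using disjoint sets of indices for the two functions. Discard the at most $2n$ zeros of the $P_j$. At each remaining common zero, split the summands of $m$, and those of $g$, into minimal vanishing blocks. The number of possible splittings is bounded in terms of $n$, so it suffices to count the zeros with one fixed splitting.

\emph{Step 1.} Every block $I$ has at least two indices. Choose one, $j_I$, and put $\kappa_j:=\lambda_j-\lambda_{j_I}\ne0$ for the others. Let $\kappa\in\C^q$ be the vector of all these differences, and let
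\[
L_I(t,y):=P_{j_I}(t)+\sum_{j\in I\setminus\{j_I\}}P_j(t)y_j .
\]
Let $W\subset\C\times(\C^*)^q$ be the common zero set of the $L_I$. Let $W^\circ$ be the part of $W$ where no proper nonempty subsum of any $L_I$ vanishes. The zeros that we count satisfy $(t,e^{\kappa t})\in W^\circ$. We claim that
\begin{equation}\label{eq:nocoset}
\{t\}\times yG\not\subseteq W\quad\text{if }(t,y)\in W^\circ\text{ and }G\text{ is a nontrivial subtorus.}
\end{equation}
Suppose otherwise, and group the summands of $L_I$ by the character of $G$ that they induce. Distinct characters are linearly independent, so each group sums to zero at $(t,y)$. By minimality there is only one group, and its character is trivial. Then every coordinate equals $1$ on $G$, a contradiction.

\emph{Step 2.} Suppose that more than $n$ of our zeros give the same $y=e^{\kappa t}$. Then each polynomial $L_I(\cdot,y)$ vanishes identically. If $t_0$ and $t_0+\tau$ are two of these zeros, then $\tau\kappa\in2\pi\ii\Z^q$. So $L_I(t,e^{\kappa t})$ is a Laurent polynomial in $\zeta:=e^{2\pi\ii(t-t_0)/\tau}$, with coefficients in $\C[t]$, that vanishes at $\zeta=1$. Hence $\zeta-1$ divides $m$ and $g$, and we are done. From now on, each value of $e^{\kappa t}$ occurs at most $n$ times.

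\emph{Step 3.} Consider
\[
Z:=\bigl\{(\nu,z)\in\R^q\times\C^q:\ 0\le\imag z_j\le2\pi,\ z=\kappa t-2\pi\ii\nu\text{ and }(t,e^z)\in W^\circ\text{ for some }t\in\R\bigr\}.
\]
As $\kappa$ and the $P_j$ vary, these sets form a definable family. Each of our zeros gives a point of $Z$ with $\nu\in\Z^q$ and $|\nu_j|\le2+\omega T$. If $C$ is large enough, (HP) gives a path $(\nu,z)$ in $Z$ with $\nu$ semialgebraic and $z$ not constant. Along it, $t$ is a linear function of $(\nu,z)$.

Put $t_*:=t(0)$ and $y_*:=e^{z(0)}$, so that $(t_*,y_*)\in W^\circ$. Since $z(0)$ comes from one of our zeros, $y_*$ lies in the subtorus
\[
H:=\{y:y^a=1\text{ for all }a\in\Z^q\text{ with }a^\top\kappa=0\}.
\]
Define also
\[
\mathcal L:=\{a\in\Z^q:a^\top z\text{ is constant on the path}\},\qquad G:=\{y:y^a=1\text{ for all }a\in\mathcal L\}.
\]
Then $G$ is a subtorus of some dimension $d\ge1$. The Zariski closure $X$ of the path $(t,e^z)$ is irreducible. It contains $(t_*,y_*)$ and lies in $W\cap(\C\times y_*G)$. By \eqref{eq:ax0} and the semialgebraicity of $\nu$,
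\begin{equation}\label{eq:path}
\td_\C\C(\nu,t,e^z)\ge d+1,\qquad \td_\C\C(\nu)\le1.
\end{equation}
In particular, $\dim X\ge d$.

\emph{Step 4.} Suppose that $a^\top\kappa\ne0$ for some $a\in\mathcal L$. Then $t\in\C(\nu)$. If $t$ is constant, then $X=\{t_*\}\times y_*G$. If not, then $\nu$ is algebraic over $\C(t)$, and \eqref{eq:path} gives $X=\C\times y_*G$. Both cases contradict \eqref{eq:nocoset}.

Therefore $H\subseteq G$, and so $y_*G=G$. The variety $X$ has codimension at most one in $\C\times G$. Hence $X\cap(\C\times H)$ has a component $D$ through $(t_*,y_*)$ of codimension at most one in $\C\times H$. By \eqref{eq:nocoset}, $D$ does not contain $\{t_*\}\times H$.

The coordinate ring of $\C\times H$ is the ring of exponential polynomials with exponents in $\sum_j\Z\kappa_j$. So $D$ is the zero set of a prime element $\varphi$ of this ring. If $\varphi$ had only one exponent, $D$ would be $\{t_*\}\times H$, so it has at least two. Since $D\subseteq W$, the element $\varphi$ divides every $L_I(t,e^{\kappa t})$. It therefore divides $m$ and $g$.
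\end{IEEEproof}

Call $A$ \emph{non-resonant} if its eigenvalues $\lambda_1,\dots,\lambda_n$ have $\Q$-linearly independent differences $\lambda_j-\lambda_1$, $j\ge2$. This is the almost non-resonance condition of \cite{DOM2}, imposed on the eigenvalues themselves.

\begin{corollary}\label{cor:all}
Let $A$ be non-resonant, and let $m$ be any of its switching functions of order at least three. Let $g\neq0$ be an exponential polynomial whose order is at most that of $m$. Let $\omega$ bound the frequencies of $A$ and of $g$. Then $g=\rho e^{st}m$ in each of the following cases:
\begin{enumerate}[(a)]
\item $m$ and $g$ share more than $C(n,\varepsilon)(2+\omega T)^\varepsilon$ zeros in $[0,T]$;
\item all the eigenvalues of $A$ have frequency at least $\omega_0>0$, and $g$ vanishes at $N_0$ consecutive switching times of $\sign m$. Here $N_0$ depends only on $n$ and $\omega/\omega_0$.
\end{enumerate}
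\end{corollary}

\begin{IEEEproof}
Case (a) follows from Theorem~\ref{thm:all} and Lemma~\ref{lem:irr}(ii). By Remark~\ref{rem:gap}, $N$ consecutive switching times lie in an interval of length $Nn\pi/\omega_0$. For large $N$ we have $N>C(n,1/2)(2+Nn\pi\omega/\omega_0)^{1/2}$, which gives (b).
\end{IEEEproof}

\subsection{A bound for almost every spectrum}

For a generic spectrum, the dependence on $T$ and $\omega$ can be removed. We parametrize spectra by the real eigenvalues and by the real and imaginary parts of the complex pairs.

\begin{theorem}\label{thm:spectrum}
There are integers $N(n,k)$ such that, for almost every spectrum of $A\in\R^{n\times n}$, every switching function of order at least three is $(k,N(n,k))$-rigid for every $k$.
\end{theorem}

\begin{IEEEproof}
We argue as in Theorem~\ref{thm:sharp}(a). This time the variable $w$ is the vector $\lambda$ of eigenvalues of $-A$, and the coefficients of $m$ are among the unknowns. By Lemmas~\ref{lem:section} and~\ref{lem:irr}(ii), it suffices to bound $N$ in the following situation. The sum $f=\sum_jc_je^{\lambda_jt}$ has at least three terms, with germs as coefficients. The function $g$ has order at most $k$, has germs as coefficients and exponents, and is not divisible by the irreducible $f$. The distinct germs $t_1,\dots,t_N$ are common zeros of $f$ and $g$. Below, ``bounded'' means bounded in terms of $n$ and $k$.

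Let $\Gamma$ be the $\Q$-span of all the exponents, of dimension $r\le n+k$. Let $E$ be the field generated over $\C(\lambda)$ by $\Gamma$ and all the coefficients. For a set $S$ of indices, put
\[
X_S:=\C+\sum_{i\in S}\Gamma t_i,\qquad E_S:=E(X_S,e^{X_S}),\qquad \delta(S):=\td_{\C(\lambda)}E_S-\dim_\Q(X_S/\C).
\]
Then $\delta(\emptyset)\le n+2k$, and $\delta(S)\ge0$ by \eqref{eq:ax}. Starting from the empty set, add one index at a time as long as this lowers $\delta$. We reach a set $S$ with $|S|\le n+2k$ such that no further index lowers $\delta$.

Fix $i\notin S$, and let $\Gamma':=\{\gamma\in\Gamma:\gamma t_i\in X_S\}$. If $\Gamma'=0$, adding $i$ raises the dimension by $r$. It raises the transcendence degree by at most $r-1$, because $f$ and $g$ are coprime. This would lower $\delta$. Hence $\Gamma'\ne0$, and so $t_i\in E_S$.

As $\delta$ does not drop, the germs $e^{\gamma t_i}$, for $\gamma$ in a basis of a complement of $\Gamma'$, are algebraically independent over $E_S$. Therefore the part of $f$ with exponents in any one coset of $\Gamma'$ vanishes at $t_i$. Each nonempty part has at least two terms, and $f$ has at least three. So $\Gamma'$ contains two differences $\gamma,\gamma'$ of the $\lambda_j$ whose ratio is not constant.

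For each such pair, the $\Q$-space of germs $t$ with $\gamma t,\gamma't\in X_S$ embeds in $(X_S/\C)^2$. The number of pairs is bounded. Thus $t_1,\dots,t_N$ span a $\Q$-space of bounded dimension, and the vectors $(e^{\lambda_jt_i})_j$ generate a multiplicative group of bounded rank.

Finally, split each sum $f(t_i)$ into minimal vanishing blocks. For a fixed splitting, (ESS) shows that the ratios $e^{(\lambda_j-\lambda_{j'})t_i}$ within the blocks take a bounded number of values. As above, they involve two differences whose ratio is not constant, so they determine $t_i$. Hence $N$ is bounded.
\end{IEEEproof}

\section{An Application}\label{sec:app}

We return to the aircraft model used in \cite{DOM2}, which comes from \cite[Ch.~3]{SontagBook}. Its states are the flight path angle, the pitch angle, the pitch rate, and the altitude:
\[
\dot x_1=a_1(x_2-x_1),\qquad \dot x_2=x_3,\qquad \dot x_3=-\omega_a^2(x_2-x_1-a_2u),\qquad \dot x_4=cx_1 .
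\]
The parameters are positive, and $a_1<2\omega_a$. The characteristic polynomial is $z^2(z^2+a_1z+\omega_a^2)$, so
\[
m(t)=c_0+c_1t+c_2e^{\lambda t}+\bar c_2e^{\bar\lambda t},\qquad \lambda=a_1/2+\ii\Omega,\qquad \Omega=\sqrt{\omega_a^2-a_1^2/4}.
\]
For a fixed $m$ with $c_2\ne0$, the asymptotic switching rate is $\Omega/\pi$ \cite{DOM2}. The rate reveals $\Omega$, but does not separate $a_1$ from $\omega_a$.

Assumption~\ref{as:aper} holds because of the Jordan block at zero. For almost every transfer, Theorem~\ref{thm:sharp} gives the following. Any three switching times exclude every second-order model, including the dominant pair on its own. Any five exclude every third-order model. Any seven determine the spectrum up to a shift among all fourth-order models. Placing the double eigenvalue at zero then gives $a_1$ and $\omega_a$.

If the competing model is known to belong to the same family, six times suffice. The proof of Theorem~\ref{thm:sharp}(a) then applies with $\alpha\le3$ and $\beta\le2$. The parameters $a_2$ and $c$ cannot be recovered, as they only scale the coordinates.

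Theorem~\ref{thm:all} also applies to non-generic transfers. If $c_1c_2\ne0$, then $m$ has degree one in $t$ with a constant leading coefficient, so it is irreducible. Suppose that two aircraft have switching functions of this kind, with frequencies at most $\omega$, and share more than $C(4,\varepsilon)(2+\omega T)^\varepsilon$ switching times in $[0,T]$. Then they have the same $a_1$ and $\omega_a$. For fixed $m$ and $\varepsilon<1$, this is a vanishing fraction of the switches as $T\to\infty$.

\section{Discussion}\label{sec:disc}

Complex eigenvalues remove the bound on the number of switches, but the additional switches are highly constrained. Under Assumption~\ref{as:aper} and for almost every transfer, $n-1$ switching times determine the rest when the system is known, and $2n-1$ do so when only its order is known. They determine all the modes, up to the common shift, including those that do not affect the switching density.

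These are uniqueness results for exact data. Theorem~\ref{thm:sharp}(d) gives local stability for simple spectra. Global stability would require a bound on the frequencies, since a fast oscillator has zeros near any given times. We give no reconstruction algorithm, and no explicit value of the constant in Theorem~\ref{thm:all}.

Two questions remain open here. The bound in Theorem~\ref{thm:spectrum} is very large, whereas a count of parameters suggests $N(n,n)=3n-3$. We also do not know whether the factor $(2+\omega T)^\varepsilon$ in Theorem~\ref{thm:all} can be removed. Removing it would prove a uniform version of Shapiro's conjecture for real zeros.

\subsection*{Appendix: proof of Lemma~\ref{lem:abel}}

The lemma is an instance of the converse of Abel's theorem \cite{Griffiths}. We adapt the differential argument of \cite{Wood,HenkinPassare}.

Multiply $f$ by an exponential so that $0$ is an exponent. Let $V$ be the complex span of its $n$ terms, so that $1\in V$. The support is not collinear. Hence $V$ contains either two exponentials with $\Q$-independent exponents, or a pair $e^{\lambda t},te^{\lambda t}$ and a nonconstant exponential. In both cases $V$ separates the points of $\C$ and generates a field of transcendence degree at least two.

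Suppose that $\sum_i\gamma_it_i$ is constant for some $\gamma_i\in\C$, not all zero. After dropping indices, we may assume that all $\gamma_i$ are nonzero. Let $f_0\in V$ be the function $f$ at the base point. By \eqref{eq:simple}, the base values of the $t_i$ are simple zeros of $f_0$. Choose $\psi\in V$ that takes distinct values at these zeros and is transcendental over $\C(f_0)$. This is possible because the requirements exclude finitely many proper subspaces of $V$.

Restrict the germs to the two-parameter family $f_0-x-y\psi$. Then $f_0(t_i)=x+y\psi(t_i)$, so
\[
\partial_xt_i\ne0,\qquad \partial_yt_i=\psi(t_i)\,\partial_xt_i .
\]
For $\ell\ge0$, define
\[
M_\ell(x,y):=\sum_{i=1}^N\gamma_i\,\psi(t_i)^\ell\,\partial_xt_i .
\]
If $\Psi_\ell$ is a primitive of $\psi^\ell$, then $M_\ell$ and $M_{\ell+1}$ are the derivatives of $\sum_i\gamma_i\Psi_\ell(t_i)$ in $x$ and in $y$, respectively. Hence $\partial_xM_{\ell+1}=\partial_yM_\ell$. By assumption $M_0=0$, so $\partial_x^\ell M_\ell=\partial_y^\ell M_0=0$. Thus each $M_\ell(x,0)$ is a polynomial in $x$.

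Set $y=0$, and write $\prod_i(z-\psi(t_i))=z^N+\sum_{j<N}s_j(x)z^j$. Then
\[
M_{N+\ell}+\sum_{j=0}^{N-1}s_jM_{j+\ell}=0,\qquad \ell=0,\dots,N-1.
\]
The determinant of this linear system is
\[
\prod_i\gamma_i\,\partial_xt_i\ \prod_{i<j}\bigl(\psi(t_i)-\psi(t_j)\bigr)^2\ne0 .
\]
So the $s_j$ are rational functions of $x$, and $\psi(t_1)$ is algebraic over $\C(x)$. But $x=f_0(t_1)$, and $t_1(x,0)$ is not constant. Hence $\psi$ is algebraic over $\C(f_0)$, contrary to its choice. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{AF} M. Athans and P. L. Falb, \emph{Optimal Control: An Introduction to the Theory and Its Applications}. McGraw-Hill, 1966.

\bibitem{Hajek} O. H\'ajek, ``On the number of roots of exp-trig polynomials,'' \emph{Computing}, vol. 18, 1977.

\bibitem{DOM1} O. Dalin, A. Ovseevich, and M. Margaliot, ``An application of the mean motion problem to time-optimal control,'' \emph{IEEE Control Systems Letters}, vol. 10, pp. 307--312, 2026.

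\bibitem{DOM2} O. Dalin, A. Ovseevich, and M. Margaliot, ``On the asymptotic switching density in time-optimal control of linear systems,'' arXiv:2609.07431, 2026.

\bibitem{Logan} B. F. Logan, ``Information in the zero crossings of bandpass signals,'' \emph{Bell System Tech. J.}, vol. 56, pp. 487--510, 1977.

\bibitem{Sontag} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol. 12, pp. 553--583, 2002.

\bibitem{Shapiro} H. S. Shapiro, ``The expansion of mean-periodic functions in series of exponentials,'' \emph{Comm. Pure Appl. Math.}, vol. 11, pp. 1--21, 1958.

\bibitem{DMT} P. D'Aquino, A. Macintyre, and G. Terzo, ``From Schanuel's conjecture to Shapiro's conjecture,'' \emph{Comment. Math. Helv.}, vol. 89, pp. 597--616, 2014.

\bibitem{NWY} J. Noguchi, J. Winkelmann, and K. Yamanoi, ``The second main theorem for holomorphic curves into semi-abelian varieties II,'' \emph{Forum Math.}, vol. 20, pp. 469--503, 2008.

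\bibitem{Structure} ``Structure of common zeros of exponential polynomials,'' preprint, arXiv:2612.14963, 2026.

\bibitem{WY} Z.-T. Wen and Q.-Y. Yao, ``On common zeros of real-rooted exponential sums via Lee--Yang polynomials,'' arXiv:2612.03026, 2026.

\bibitem{BKW} M. Bays, J. Kirby, and A. J. Wilkie, ``A Schanuel property for exponentially transcendental powers,'' \emph{Bull. London Math. Soc.}, vol. 42, pp. 917--922, 2010.

\bibitem{PZ} J. Pila and U. Zannier, ``Rational points in periodic analytic sets and the Manin--Mumford conjecture,'' \emph{Rend. Lincei Mat. Appl.}, vol. 19, pp. 149--162, 2008.

\bibitem{Jou} J.-P. Jouanolou, \emph{Th\'eor\`emes de Bertini et Applications}. Birkh\"auser, 1983.

\bibitem{Ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol. 93, pp. 252--268, 1971.

\bibitem{BM} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, pp. 5--42, 1988.

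\bibitem{PW} J. Pila and A. J. Wilkie, ``The rational points of a definable set,'' \emph{Duke Math. J.}, vol. 133, pp. 591--616, 2006.

\bibitem{HP} P. Habegger and J. Pila, ``O-minimality and certain atypical intersections,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 49, pp. 813--858, 2016.

\bibitem{DM} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol. 85, pp. 19--56, 1994.

\bibitem{ESS} J.-H. Evertse, H. P. Schlickewei, and W. M. Schmidt, ``Linear equations in variables which lie in a multiplicative group,'' \emph{Ann. of Math.}, vol. 155, pp. 807--836, 2002.

\bibitem{SontagBook} E. D. Sontag, \emph{Mathematical Control Theory: Deterministic Finite Dimensional Systems}. Springer, 1998.

\bibitem{Griffiths} P. A. Griffiths, ``Variations on a theorem of Abel,'' \emph{Invent. Math.}, vol. 35, pp. 321--390, 1976.

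\bibitem{Wood} J. A. Wood, ``A simple criterion for local hypersurfaces to be algebraic,'' \emph{Duke Math. J.}, vol. 51, pp. 235--237, 1984.

\bibitem{HenkinPassare} G. Henkin and M. Passare, ``Abelian differentials on singular varieties and variations on a theorem of Lie--Griffiths,'' \emph{Invent. Math.}, vol. 135, pp. 297--328, 1999.

\end{thebibliography}

\end{document}
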